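# Ranking Before the Budget Is Known: A (1 − 1/e − ε)-Approximation and Linear Submodular Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear submodular bandits with a knapsack constraint model a reader with limited time, but they tell the recommender that limit in advance. We study the case in which articles of different lengths must be ranked first. Each user then reads from the top until the next article does not fit her budget. For any explicit list of users with arbitrary budgets and monotone submodular utilities, and any fixed $\epsilon>0$, we give a randomized polynomial-time $(1-1/e-\epsilon)$-approximation to the best ranking. The constant $1-1/e$ is optimal, and the best previous ratio known to us is $1/4-\epsilon$. For additive utilities we obtain $1-\epsilon$, which gives a polynomial-time approximation scheme for the generalized incremental knapsack problem.

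We then consider utilities that are an unknown nonnegative combination of $d$ monotone submodular basis functions. Suppose that an oblivious adversary chooses the $T$ users, and that each user's budget and basis functions are observed after her visit. Under the usual boundedness and noise assumptions, and for fixed $\epsilon$, we achieve expected $(1-1/e-\epsilon)$-regret $\tilde O(d\sqrt{KT}+dK+K^2)$ against the best fixed ranking in polynomial time. Here $K$ bounds the number of articles that fit in a budget.

## Introduction

A recommender has to learn its users' interests from their responses to the lists it shows. It also has to keep those lists diverse, since a second article on a topic is worth less than the first. Linear submodular bandits (Yue and Guestrin 2011) capture both needs by taking the utility of a list to be an unknown combination of submodular functions.

Yu, Fang, and Tao (2016) added a knapsack constraint to each round. Their motivation was patience: articles have different reading times, and a user who would finish several short ones may abandon several long ones. Their model has one budget, known to the learner. In the motivating application, however, patience differs between users and is discovered only when a user leaves. One ranking must then serve many budgets at once.

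This changes the optimization problem even when there is nothing to learn. For one budget, it suffices to guess a few articles and discard one that overflows. In a ranking, a small overflow delays every later article and may push all of them past the budgets of the users who want them. The number of budgets is unbounded, so we cannot guess articles for all of them together. To our knowledge, the best polynomial-time ratio was $1/4-\epsilon$ (Zhang, Tatti, and Gionis 2022). Even for additive utilities it was $1/2-\epsilon$ (Faenza, Segev, and Zhang 2023).

We show that, for every fixed $\epsilon$, the single-budget ratios can be recovered up to $\epsilon$. We obtain $1-1/e-\epsilon$ for monotone submodular utilities and $1-\epsilon$ for additive ones. The first ratio can also be learned against an oblivious adversary when budgets are observed afterwards. The leading term of the regret is $\tilde O(d\sqrt{KT})$, the rate that Yu, Fang, and Tao state for one known budget.

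All three results rest on one decomposition. We measure a prefix by its *tail*, which is its length after a constant number of its longest articles are removed. At a small loss in value, every prefix of an optimal ranking can be given spare time proportional to its tail. We then group users by the order of magnitude of their tails. Apart from a few long articles, everything shown to earlier groups fits in the spare time of the next group. The groups can therefore be optimized separately and joined along a path in a graph of polynomial size. This graph does not depend on the users, which makes learning possible.

After reviewing related work, we define the problem, present an offline algorithm and a bandit algorithm, and prove their guarantees.

## Related Work

For one known budget, Sviridenko (2004) obtained the ratio $1-1/e$, and Jiang et al. (2026) reach it with quadratically many value queries. Kulik, Shachnai, and Tamir (2013) obtained $1-1/e-\epsilon$ for a constant number of knapsack constraints. Takemori et al. (2020) extended linear submodular bandits to several known knapsacks and a $k$-system. Bandit models in which users leave early include those of Hiranandani et al. (2019) and Yasuda, Nakamura, and Nguyen (2026). Articles have no lengths in these two models.

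Ranking for users with different budgets is well understood when all lengths are equal. Asadpour et al. (2023) give the ratio $1-1/e$ offline, and the online assignment algorithm of Streeter, Golovin, and Krause (2009) also applies. For unequal lengths, the closest results are as follows.

| Utilities | Previous polynomial-time ratio | This paper |
|---|---|---|
| One monotone submodular function, random budget | $(1-e^{-1/4})/4-\epsilon$ (Kawase, Sumita, and Fukunaga 2019), improved by the next row | $1-1/e-\epsilon$ |
| One monotone submodular function per user | $1/4-\epsilon$ (Zhang, Tatti, and Gionis 2022) | $1-1/e-\epsilon$ |
| One additive function per user | $1/2-\epsilon$ (Faenza, Segev, and Zhang 2023) | $1-\epsilon$ |

For the last row, Faenza, Segev, and Zhang also give a quasi-polynomial-time approximation scheme, which separates items by weight and deletes a few to make room. Aouad and Segev (2023) give a polynomial-time scheme when all additive utilities are proportional.

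We use several established techniques: list scheduling (Graham 1966), shifting (Hochbaum and Maass 1985), random greedy selection (Buchbinder et al. 2014), and one online learner per greedy step (Streeter and Golovin 2008). Enumerating long articles and sampling short ones follows Kulik, Shachnai, and Tamir. The new step is the decomposition of the users by their tails.

## Problem Definition

Let $E$ be a set of $N$ articles with rational costs $c_a>0$. Write $c(A)=\sum_{a\in A}c_a$ and $c_{\min}=\min_a c_a$. A *ranking* $\pi$ is an ordering of $E$, and $\pi[B]$ is its longest prefix of cost at most $B$. We identify a list with its set of articles when the order is irrelevant.

**Definition 1** (utility). A utility is a function $f:2^E\to\mathbb R$ with $f(\emptyset)=0$ that is monotone and submodular. That is, the marginal gains $f(a|A)=f(A\cup\{a\})-f(A)$ satisfy $f(a|A)\ge f(a|A')\ge0$ whenever $A\subseteq A'$ and $a\notin A'$.

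User $t\in\{1,\dots,T\}$ has a budget $B_t$ and a utility $f_t$, and she reads $\pi[B_t]$. We are given an integer $1\le K\le N$ such that no budget accommodates more than $K$ articles. The choice $K=N$ is always valid. The benchmark is

$$\mathrm{OPT}=\max_\pi\sum_{t=1}^T f_t(\pi[B_t]).\tag{1}$$

In the *offline problem*, the budgets and value oracles for the utilities are given. This includes an explicitly listed distribution of users, since probabilities can be absorbed into the $f_t$.

No ranking competes with a separate optimum for each user (see Kawase, Sumita, and Fukunaga 2019). For example, let $T=N\ge2$ and let article $j$ cost $2^j$. Let user $t$ have budget $2^t$ and additive value $N^{j-t}$ for article $j$. The separate optima total at least $N$. But user $t$ reads article $t$ only if it is ranked first, so $\mathrm{OPT}\le3$.

### α-Regret

In the *bandit problem*,

$$f_t(A)=w_*^\top[F_{t,1}(A),\dots,F_{t,d}(A)],\tag{2}$$

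where the $F_{t,i}$ are utilities and $w_*\in\mathbb R^d_+$ is unknown. The basis functions may be the same for all users, as in earlier work. Let $\Delta_t(a|A)$ be the vector of marginal gains $F_{t,i}(a|A)$. We assume $\|w_*\|\le S$, $\|\Delta_t(a|A)\|\le1$ and $f_t(a|A)\le1$.

An adversary fixes all users in advance. In round $t$, the learner submits $\pi_t$ without seeing user $t$. It then observes her budget, which is the time at which she left, and her basis functions. For each article $a$ that she read after a prefix $A$, it also observes the reward $f_t(a|A)+\xi$. The noise $\xi$ has mean zero and is $R$-sub-Gaussian, conditionally on everything that precedes it. The expected $\alpha$-regret is

$$\mathrm{Reg}^\alpha(T)=\alpha\,\mathrm{OPT}-\mathbb E\sum_{t=1}^T f_t(\pi_t[B_t]).\tag{3}$$

When all users are identical, dividing (3) by their budget gives the unit-cost regret of Yu, Fang, and Tao.

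## Algorithms

Both algorithms choose a *plan*, which fixes some articles and leaves bins for others. We describe plans and the rule for loading their bins first. Fix $\epsilon\in(0,1/2]$ and set

$$q=\lceil5/\epsilon\rceil,\qquad \eta=\frac1{10q},\qquad G=\lceil\log_{1+\eta}(1/\eta)\rceil,$$

$$L=qG,\qquad \delta=\frac{\eta^4}{3qL},\qquad m=L\Big(q+\frac2\delta\Big).$$

The integers $L$ and $m$ are bounded by polynomials in $1/\epsilon$. We have $q\delta\le\eta$ and $\delta\le\eta^2$. Let $\Lambda=1+\lfloor\log_{1+\eta}(c(E)/c_{\min})\rfloor$. For each *level* $\ell\in\{0,\dots,\Lambda-1\}$, put $\rho_\ell=c_{\min}(1+\eta)^\ell$.

### Plans

**Definition 2** (bin). A bin has a level $\ell$, a *grain* $g=\eta^2\rho_\ell$, and a *capacity* $\gamma\in\{0,g,2g,\dots,2\rho_\ell\}$. Its *width* is $\gamma+3g$. It *admits* the articles of cost at most $\delta\rho_\ell$. In particular, admitted articles cost at most $g$.

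**Definition 3** (block). A block $b$ has a *reserve* $z\in\{0,3\eta\rho_0,\dots,3\eta\rho_{\Lambda-1}\}$ and segments $1,\dots,n$, where $1\le n\le m+L$. Segment $s$ has a set $P_s$ of *pinned* articles and at most one bin. The sets $P_s$ are disjoint, their union $P(b)$ has at most $m$ articles, and there are at most $L$ bins. The *deadline* of segment $s$ is

$$\tau_s=z+\sum_{j\le s}\big(c(P_j)+\text{width of the bin of segment }j\big),\tag{4}$$

where an absent bin has width zero. The block also has a *closing time* $\tau_{n+1}\ge\tau_n$, which is either $\infty$ or a possible value of a block's first deadline. Segment $s$ *serves* the budgets in $[\tau_s,\tau_{s+1})$. We write $\tau_{\rm last}(b)=\tau_n$.

**Definition 4** (plan). A plan is a sequence of at most $\Lambda+1$ blocks, the last of which closes at $\infty$. For consecutive blocks $b,b'$, the closing time of $b$ must be $\tau_1(b')$, and

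$$\tau_{\rm last}(b)\le z(b')+c\big(P(b)\cap P_1(b')\big).\tag{5}$$

Condition (5) says that the reserve of $b'$ pays for all earlier material that $b'$ does not pin again in its first segment. Deadlines never decrease along a plan. A budget is therefore served only by the last segment whose deadline it reaches, if there is one.

A block is specified by $\mathrm{poly}(q)$ articles, levels and integers of size $\mathrm{poly}(q)$. The number of blocks is thus

$$W\le(2N\Lambda)^{\mathrm{poly}(q)},\tag{6}$$

which is polynomial in the input size for fixed $\epsilon$. Plans are the source-to-sink paths of a directed acyclic graph with $\Lambda+1$ layers of $W$ vertices.

A *pair* $(a,s)$ of a block consists of a segment $s$ and an article $a$ admitted by its bin. A *loading* $X$ is a sequence of pairs that puts a load of at most the width into each bin. The load is the total cost of the articles, counted with repetition.

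The *view* $A(b,X,s)$ lists $P_1\cup\dots\cup P_s$ in a fixed order. It continues with the articles of the pairs $(a,j)\in X$ with $j\le s$, in the order of $X$, omitting repetitions. Its cost is at most $\tau_s$.

Let $A_t(b,X)=A(b,X,s)$ if segment $s$ serves $B_t$. Let it be empty if no segment of $b$ does. In either case $|A_t(b,X)|\le K$. Define

$$\Phi_b(X)=\sum_t f_t(A_t(b,X)).\tag{7}$$

A plan with a loading for each block gives an *assembled ranking*. Go through the segments in order and append their pinned and loaded articles, skipping those already present. Then append the rest of $E$.

### Randomized Loading Rule

A *filling* of a block is a set $Z$ of at most $K$ pairs that respects each bin's capacity after costs are rounded down to multiples of that bin's $g/K$. Its true loads are at most $\gamma+g$. There are at most $(NL+1)^K$ fillings.

Fillings correspond bijectively to the paths of a directed acyclic graph of polynomial size. To build it, scan the pairs bin by bin, recording the number taken and the rounded load of the current bin.

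Call a loading *safe* if each bin has load at most $\gamma+2g$. Appending a pair $p$ to a safe loading $X$ gives a loading $X+p$. The operation $\mathrm{Step}(X,Z)$ leaves an unsafe $X$ unchanged. If $X$ is safe, it appends at most one pair, choosing each pair of $Z$ with probability $1/K$.

Fillings are chosen using nonnegative scores $u_t(a|A)$. The score of a list is $U_t(a_1,\dots,a_k)=\sum_j u_t(a_j|a_1,\dots,a_{j-1})$. For safe $X$, define

$$h_t(Z|b,X)=\sum_{p\in Z}\Big(U_t(A_t(b,X+p))-U_t(A_t(b,X))\Big).\tag{8}$$

For unsafe $X$, set $h_t(Z|b,X)=0$. The summand for $p=(a,s)$ equals $u_t(a|A_t(b,X))$ if $p$ adds $a$ to the view, and is zero otherwise.

### Algorithm I: PlanGreedy

The offline algorithm uses the exact scores $u_t(a|A)=f_t(a|A)$, so that $U_t=f_t$.

**Algorithm 1** (PlanGreedy)

1. For every block $b$, start with the empty loading $X_b$ and repeat $K$ times:
   - Find a filling $Z$ maximizing $\sum_t h_t(Z|b,X_b)$.
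   - Set $X_b\leftarrow\mathrm{Step}(X_b,Z)$.
2. Find a plan $\Pi$ maximizing $\sum_{b\in\Pi}\Phi_b(X_b)$.
3. Return its assembled ranking.

Both maximizations are longest-path problems in the graphs above.

### Algorithm II: PlanUCB

Let $V_t=I+\sum xx^\top$ and $w_t=V_t^{-1}\sum xy$. The sums range over the features $x$ and rewards $y$ of all articles read before round $t$. Put

$$D=d\ln(1+KT/d),\qquad\beta=R\sqrt{D+2\ln(qKT)}+S.$$

There are at most $KT$ features, each of norm at most one, so $\ln\det V_t\le D$ for $t\le T+1$. By Theorem 2 of Abbasi-Yadkori, Pál, and Szepesvári (2011), the event

$$\mathcal E_t=\{\|w_t-w_*\|_{V_t}\le\beta\}$$

has probability at least $1-1/(qKT)$.

For $x=\Delta_t(a|A)$, let $u_t(a|A)$ be $w_t^\top x+\beta\|x\|_{V_t^{-1}}$, clipped to $[0,1]$. On $\mathcal E_t$,

$$f_t(a|A)\le u_t(a|A)\le f_t(a|A)+2\beta\|x\|_{V_t^{-1}}.\tag{9}$$

We replace each maximization in Algorithm 1 by Hedge (Freund and Schapire 1997). Given rewards $\varphi_t:\mathcal X\to[0,K]$ on a finite set, Hedge draws from $\mu_t(x)\propto\exp\big(\sum_{j<t}\varphi_j(x)/(qK)\big)$. For every reward sequence and every $x\in\mathcal X$,

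$$\sum_t\langle\mu_t,\varphi_t\rangle\ge\Big(1-\frac1q\Big)\sum_t\varphi_t(x)-qK\ln|\mathcal X|.\tag{10}$$

This follows by comparing the weight of $x$ with the total weight, using $e^{v/q}\le1+(1+1/q)v/q$ for $v\in[0,1]$. Our rewards are additive along paths, so dynamic programming samples from $\mu_t$ in polynomial time (Takimoto and Warmuth 2003).

**Algorithm 2** (PlanUCB)

Keep one Hedge learner over plans. For each block $b$ and each $r\in\{1,\dots,K\}$, keep a learner $(b,r)$ over the fillings of $b$. In round $t$:

1. For every block $b$, let $X^t_{b,0}$ be empty. For $r=1,\dots,K$, draw $Z$ from learner $(b,r)$ and set $X^t_{b,r}=\mathrm{Step}(X^t_{b,r-1},Z)$.
2. Independently draw a plan $\Pi_t$.
3. With probability $1-1/q$, submit the ranking assembled from $\Pi_t$ and the loadings $X^t_{b,K}$. Otherwise choose a uniformly random segment $(b,s)$ of $\Pi_t$ and submit a ranking beginning with $A(b,X^t_{b,K},s)$.
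4. Observe user $t$. Give learner $(b,r)$ the rewards $Z\mapsto h_t(Z|b,X^t_{b,r-1})$. Give the plan learner the rewards $\Pi\mapsto\sum_{b\in\Pi}U_t(A_t(b,X^t_{b,K}))$.
5. Compute $V_{t+1}$ and $w_{t+1}$.

All rewards in step 4 lie in $[0,K]$. A filling has at most $K$ pairs, and at most one block of a plan serves $B_t$.

## Theoretical Analysis

### Approximation and α-Regret Bounds

**Theorem 1.** *For every fixed $\epsilon\in(0,1/2]$, Algorithm 1 runs in polynomial time on the offline problem. Its ranking satisfies*

$$\mathbb E\sum_t f_t(\pi[B_t])\ge(1-1/e-\epsilon)\,\mathrm{OPT}.$$

**Theorem 2.** *If all utilities are additive, then for every fixed $\epsilon\in(0,1/2]$ the offline problem has a deterministic polynomial-time $(1-\epsilon)$-approximation. Consequently, the generalized incremental knapsack problem has a polynomial-time approximation scheme.*

**Theorem 3.** *In the bandit problem defined above, let $\alpha=1-1/e-\epsilon$ and $M=(\Lambda+1)(m+L)$. Algorithm 2 satisfies*

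$$\mathrm{Reg}^\alpha(T)\le2\beta\sqrt{2qMKDT}+2qMKD+(\Lambda+1)qK\big(K\ln(NL+1)+\ln(W+1)\big)+1.$$

*For fixed $\epsilon$, each round uses polynomially many real arithmetic operations and evaluations of basis functions.*

For constant $R$ and $S$, this bound is

$$\mathrm{poly}(1/\epsilon)\cdot\tilde O\big(d\sqrt{KT}+dK+K^2\big),$$

where $\tilde O$ hides factors polylogarithmic in $N$, $T$ and $c(E)/c_{\min}$.

### The Decomposition

The first lemma shows that every loaded plan delivers the value assigned to it.

**Lemma 1.** *If $\pi$ is assembled from a plan $\Pi$ and loadings $X_b$, then for every user,*

$$f_t(\pi[B_t])\ge\sum_{b\in\Pi}f_t(A_t(b,X_b)).$$

*Proof.* We claim that after each segment is processed, the list costs at most that segment's deadline. For the first block this follows from (4).

Suppose that the claim holds for $b$, and let $b'$ be the next block. The current list $A$ contains $P(b)$ and costs at most $\tau_{\rm last}(b)$. By (5),

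$$c(A\cup P_1(b'))\le\tau_{\rm last}(b)+c(P_1(b')\setminus P(b))\le z(b')+c(P_1(b')).$$

Each bin of $b'$ adds at most its width, and each later pinned set adds at most its cost. This proves the claim.

At most one segment of $\Pi$ serves $B_t$. If one does, its deadline is at most $B_t$, so the user reads all of its view. Monotonicity finishes the proof. ∎

The main lemma shows that some plan is nearly optimal.

**Lemma 2.** *For any users, there are a plan $\Pi^*$ and fillings $Z_b$ of its blocks such that*

$$\sum_{b\in\Pi^*}\Phi_b(Z_b)\ge(1-1/q)^2\,\mathrm{OPT}.$$

*Moreover, each $Z_b$ uses distinct articles and respects the capacities without rounding.*

*Proof.* We may assume $\mathrm{OPT}>0$. Define

$$\operatorname{tail}(A)=\min_{|H|\le q}c(A\setminus H).$$

This function is monotone under inclusion. If $A\subseteq A'$ and $Y\subseteq A'\setminus A$ consists of articles of cost at most $x$, then

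$$c(Y)\le\operatorname{tail}(A')-\operatorname{tail}(A)+qx.\tag{11}$$

Indeed, if $H$ attains the minimum for $A'$, then

$$\operatorname{tail}(A')\ge c(A\setminus H)+c(Y\setminus H)\ge\operatorname{tail}(A)+c(Y)-qx.$$

*Step 1: creating spare time.* Take an optimal ranking $\pi^*$ and keep only the prefix read by the most patient user. It has at most $K$ articles. Distribute them in order among $q$ classes, always choosing a class of least current cost.

Fix a prefix $A$, and let $v$ be the least cost of a class within $A$. When a class received its last article of $A$, its previous cost was the minimum at that time, and hence at most $v$. Removing the last article of each nonempty class therefore shows that $\operatorname{tail}(A)\le qv$. So every class $C$ satisfies

$$c(A\cap C)\ge\operatorname{tail}(A)/q\ge\operatorname{tail}(A\setminus C)/q.$$

Submodularity gives $\sum_C\big(f_t(A)-f_t(A\setminus C)\big)\le f_t(A)$. Hence some class $C$ can be deleted from all the sets $\pi^*[B_t]$ at a total loss of at most $\mathrm{OPT}/q$.

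Let $o_1,\dots,o_n$ be the remaining list. Write $O_i=\{o_1,\dots,o_i\}$ and $\theta_i=\operatorname{tail}(O_i)$, and define $i(t)$ by $O_{i(t)}=\pi^*[B_t]\setminus C$. Then

$$c(O_{i(t)})+\frac{\theta_{i(t)}}q\le B_t,\qquad\sum_t f_t(O_{i(t)})\ge\Big(1-\frac1q\Big)\mathrm{OPT}.\tag{12}$$

*Step 2: grouping the users.* For $i>q$ we have $c_{\min}\le\theta_i\le c(E)$. Give such an index the level $\ell$ with $\rho_\ell\le\theta_i<(1+\eta)\rho_\ell$, and the label $\lfloor\ell/G\rfloor$. Levels do not decrease with $i$.

Choose a residue modulo $q$ such that the users whose index $i(t)$ has a label in that residue contribute at most a $1/q$ fraction of the sum in (12). Discard the indices with those labels, together with their users. The articles stay in the list.

The discarded label values separate the remaining indices above $q$ into intervals, which we call *bands*. Each band spans at most $L$ levels. Add $\{1,\dots,\min(q,n)\}$ as an initial band. There are at most $\Lambda+1$ nonempty bands.

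Two non-initial bands are separated by at least $G$ whole levels, and tails vanish in the initial band. Thus, if $\ell_0$ is the first level occurring in a band and $i$ belongs to an earlier band,

$$\theta_i\le(1+\eta)^{-G}\rho_{\ell_0}\le\eta\rho_{\ell_0}.\tag{13}$$

*Step 3: one block per band.* Each segment will correspond to an index, called its *cut*. In the initial band every index $i$ is a cut, and its segment pins $o_i$. This block has no bins and reserve zero.

Consider another band $\{i_0,\dots,i_1\}$, with first level $\ell_0$. Its block has reserve $3\eta\rho_{\ell_0}$ and accounts for all of $O_{i_1}$, including articles that earlier blocks used. For $i\le i_1$, let the *local level* of $o_i$ be the level of the index $\max(i,i_0)$. An article of local level $\ell$ is *long* if its cost exceeds $\delta\rho_\ell$, and *short* otherwise.

An index $i$ of the band is a cut if it is the first index of its level or if $o_i$ is long. Its segment pins the long articles of $O_i$ not yet pinned in this block. If $i$ is the first index of level $\ell$, the segment also has a bin of level $\ell$. The set $Z_b$ assigns all short articles of local level $\ell$ to that bin. The capacity is their total cost, rounded up to a multiple of the grain.

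We check the size limits. All articles of local level $\ell$ lie in a prefix with tail below $(1+\eta)\rho_\ell$, so at most $q+2/\delta$ of them are long. By (11) with $A=\emptyset$, the short ones cost at most $(1+\eta+q\delta)\rho_\ell\le2\rho_\ell$ in total. The block therefore has at most $m$ pinned articles, at most $L$ bins, at most $m+L$ segments, and valid capacities. The set $Z_b$ uses at most $K$ distinct articles.

*Step 4: deadlines.* Let $Y_i$ be the set of articles in the view at cut $i$ under $Z_b$, and let $\tau(i)$ be the deadline there. We claim that

$$O_i\subseteq Y_i,\qquad\tau(i)\le c(O_i)+\theta_i/q.\tag{14}$$

This is immediate in the initial band. Otherwise, let $\ell$ be the level of $i$ and let $j$ be the last index of that level. Then $Y_i$ consists of $O_i$ and the short articles of $O_j\setminus O_i$. By (11),

$$c(Y_i\setminus O_i)\le\theta_j-\theta_i+q\delta\rho_\ell\le2\eta\rho_\ell.$$

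Each bin's width exceeds its load by at most four grains. The block has at most one bin per level, so up to cut $i$ these excesses total at most

$$4\eta^2\sum_{\ell'\le\ell}\rho_{\ell'}\le4\eta(1+\eta)\rho_\ell\le5\eta\rho_\ell.$$

The reserve is at most $3\eta\rho_\ell$. Hence $\tau(i)\le c(O_i)+10\eta\rho_\ell\le c(O_i)+\theta_i/q$, proving (14).

*Step 5: the blocks form a plan.* Let $b,b'$ be consecutive blocks. Let $j$ be the last index in the band of $b$, and let $\ell_0$ be the first level in the band of $b'$. Put $H=\{a\in O_j:c_a>\delta\rho_{\ell_0}\}$.

The articles of $H$ are pinned in the first segment of $b'$. They are also pinned in $b$, which either pins everything or uses smaller thresholds. By (11) and (13),

$$c(O_j\setminus H)\le\theta_j+q\delta\rho_{\ell_0}\le2\eta\rho_{\ell_0}.$$

Now (14) and (13) give

$$\tau_{\rm last}(b)\le c(O_j)+\theta_j\le c(H)+3\eta\rho_{\ell_0},$$

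which implies (5). In particular $\tau_{\rm last}(b)\le\tau_1(b')$, so we may let $b$ close at $\tau_1(b')$. The last block closes at $\infty$. This defines $\Pi^*$.

*Step 6: value.* Consider a remaining user with $i(t)\ge1$, and let $i$ be the last cut with $i\le i(t)$. The articles $o_{i+1},\dots,o_{i(t)}$, if any, are short and have the level of $i$. Hence $O_{i(t)}\subseteq Y_i$.

By (12) and (14), $\tau(i)\le B_t$. The user is therefore served at cut $i$ or at a later cut $i'>i(t)$. In the latter case $Y_{i'}\supseteq O_{i'}\supseteq O_{i(t)}$. Either way, she contributes at least $f_t(O_{i(t)})$ to $\sum_b\Phi_b(Z_b)$. Steps 1 and 2 each retained at least a $1-1/q$ fraction of the value, which proves the lemma. ∎

### Loading a Block

**Lemma 3.** *Start from the empty loading and apply $\mathrm{Step}$ $K$ times, with fillings that may depend on the past. With probability at least $1-1/q$, all resulting loadings are safe.*

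*Proof.* Fix a bin of level $\ell$. Each step increases its load by a number in $[0,\delta\rho_\ell]$, with conditional mean at most $(\gamma+g)/K$. The sum of the centered increments has variance at most $\delta\rho_\ell(\gamma+g)\le3\delta\rho_\ell^2$.

If the final load exceeds $\gamma+2g$, this sum exceeds $g$. By Chebyshev's inequality, that has probability at most $3\delta/\eta^4=1/(qL)$. Loads never decrease, so a union bound over the bins completes the proof. ∎

We need two further observations. First, suppose that $X$ is safe and that the scores $u_t$ are at least the true marginal gains. Every article of $A_t(b,Z)\setminus A_t(b,X)$ contributes its score to (8). Submodularity and monotonicity then give

$$h_t(Z|b,X)\ge f_t(A_t(b,Z))-f_t(A_t(b,X))\ge f_t(A_t(b,Z))-U_t(A_t(b,X)).\tag{15}$$

Second, for nonnegative $v_0,\dots,v_K$ and any real $Q$,

$$v_r-v_{r-1}\ge\frac{Q-v_{r-1}}K\ \text{ for all }r\quad\Longrightarrow\quad v_K\ge(1-1/e)Q.\tag{16}$$

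This is trivial for $Q<0$. Otherwise it follows by induction and $(1-1/K)^K\le1/e$.

### Proofs of the Theorems

*Proof of Theorem 1.* Take $\Pi^*$ and the fillings $Z_b$ from Lemma 2. Fix $b\in\Pi^*$, and let $v_r$ be the expectation of $\Phi_b(X_b)$ after $r$ steps.

Given the current loading $X$ and the chosen filling $Z$, the expected increase is $\frac1K\sum_t h_t(Z|b,X)$. The chosen filling is at least as good as $Z_b$. By (15), the expected increase is therefore at least

$$\frac1K\Big(\mathbf 1[X\text{ is safe}]\,\Phi_b(Z_b)-\Phi_b(X)\Big).$$

By Lemma 3, we can apply (16) with $Q=(1-1/q)\Phi_b(Z_b)$.

The selected plan has at least the value of $\Pi^*$ under the same loadings. Lemmas 1 and 2 thus give expected value at least

$$(1-1/e)(1-1/q)^3\,\mathrm{OPT}\ge(1-1/e-\epsilon)\,\mathrm{OPT}.$$

The algorithm solves $KW+1$ longest-path problems, each of polynomial size for fixed $\epsilon$. ∎

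*Proof of Theorem 2.* We change only step 1 of Algorithm 1. Give each pair $p$ of a block the profit $\Phi_b(\{p\})-\Phi_b(\emptyset)$. If a loading $X$ uses distinct articles, additivity implies that its total profit is $\Phi_b(X)-\Phi_b(\emptyset)$.

Find a maximum-profit fractional assignment that uses each article at most once, uses only admitted pairs, and respects the capacities. We apply the rounding theorem of Shmoys and Tardos (1993). In polynomial time, it converts such an assignment into an integral one with no smaller profit. Each capacity is exceeded by at most the largest cost of an article fractionally assigned to that bin.

The resulting loads are at most $\gamma+g$, so we obtain a loading $X_b$. For $b\in\Pi^*$, the filling $Z_b$ is feasible for the fractional problem, and hence $\Phi_b(X_b)\ge\Phi_b(Z_b)$. Lemmas 1 and 2 give the ratio $(1-1/q)^2\ge1-\epsilon$.

In generalized incremental knapsack, we are given capacities $B_1\le\dots\le B_T$ and profits $p_{at}\ge0$. Inserting item $a$ in period $t$ earns $p_{at}$. Each item is inserted at most once, and the items inserted by period $t$ must cost at most $B_t$. Define

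$$\bar p_{at}=\max_{j\ge t}p_{aj},\qquad\bar p_{a,T+1}=0,\qquad f_t(A)=\sum_{a\in A}(\bar p_{at}-\bar p_{a,t+1}).$$

In a ranking, an item first read by user $t$ contributes exactly $\bar p_{at}$. Sorting a feasible solution by insertion time therefore gives a ranking of at least the same value.

Conversely, given a ranking, insert an item first read by user $t$ in a period $j\ge t$ attaining $\bar p_{at}$. The items inserted by period $j$ lie in $\pi[B_j]$, so this solution is feasible. Its profit equals the value of the ranking. ∎

*Proof of Theorem 3.* The users are fixed in advance, so Lemma 2 supplies a deterministic plan $\Pi^*$ and deterministic fillings $Z_b$. The scores $u_t$ are determined by the history before round $t$.

*The filling learners.* Fix $b\in\Pi^*$ and put

$$v_r=\mathbb E\sum_tU_t(A_t(b,X^t_{b,r})),\qquad H_1=qK^2\ln(NL+1).$$

Given the history and $X^t_{b,r-1}$, the reward function of learner $(b,r)$ is fixed and its draw is fresh. The definition of Step and (10) imply

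$$K(v_r-v_{r-1})\ge\Big(1-\frac1q\Big)\mathbb E\sum_t h_t(Z_b|b,X^t_{b,r-1})-H_1.$$

In each round, with probability at least $1-2/q$, the loading is safe and $\mathcal E_t$ holds. We use (15) on this event and $h_t\ge0$ outside it. The expectation above is then at least $(1-2/q)\Phi_b(Z_b)-v_{r-1}$. Hence (16) applies with $Q=(1-3/q)\Phi_b(Z_b)-H_1$, and

$$v_K\ge(1-1/e)(1-3/q)\Phi_b(Z_b)-H_1.\tag{17}$$

*The plan learner.* Let $A_t$ be the view, under the final loadings of round $t$, of the segment of $\Pi_t$ that serves $B_t$. Let it be empty if there is no such segment. The plan learner's reward is $U_t(A_t)$.

There are at most $(W+1)^{\Lambda+1}$ plans, and the draw of $\Pi_t$ is conditionally independent of that round's loadings. Put $H_2=qK(\Lambda+1)\ln(W+1)$. Applying (10) to $\Pi^*$, followed by (17) and Lemma 2, gives

$$\mathbb E\sum_tU_t(A_t)\ge(1-1/e)(1-6/q)\,\mathrm{OPT}-(\Lambda+1)H_1-H_2.\tag{18}$$

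*The estimation error.* Let $x_1,\dots,x_k$, with $k\le K$, be the successive marginal features of $A_t$ for user $t$. Set

$$\omega_t=\min\Big\{1,\sum_j\|x_j\|^2_{V_t^{-1}}\Big\}.$$

On $\mathcal E_t$ we have

$$U_t(A_t)-f_t(A_t)\le2\beta\sqrt{K\omega_t}+K\omega_t.\tag{19}$$

If $\omega_t<1$, this follows from (9) and the Cauchy–Schwarz inequality. If $\omega_t=1$, it follows from $U_t(A_t)\le K$.

Let $I_t$ indicate that step 3 explores the segment serving $B_t$. A plan has at most $M$ segments. Given the history, the loadings and the plan, $I_t=1$ therefore has probability at least $1/(qM)$ whenever $A_t$ is nonempty.

If $I_t=1$, the ranking begins with $A_t$ and the user reads all of it. Then

$$\frac{\det V_{t+1}}{\det V_t}\ge\det\Big(I+\sum_jV_t^{-1/2}x_jx_j^\top V_t^{-1/2}\Big)\ge1+\omega_t.$$

Since $\omega\le2\ln(1+\omega)$ on $[0,1]$, we obtain $\sum_tI_t\omega_t\le2D$. Thus $\mathbb E\sum_t\omega_t\le2qMD$.

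Failures of the events $\mathcal E_t$ contribute at most $KT/(qKT)\le1$ in expectation. Summing (19) and applying Cauchy–Schwarz again gives

$$\mathbb E\sum_t\big(U_t(A_t)-f_t(A_t)\big)\le2\beta\sqrt{2qMKDT}+2qMKD+1.\tag{20}$$

*The reward.* The assembled ranking is submitted with probability $1-1/q$, independently of $A_t$. By Lemma 1,

$$\mathbb E\sum_t f_t(\pi_t[B_t])\ge(1-1/q)\,\mathbb E\sum_t f_t(A_t).$$

Combining this with (18), (20) and $(1-1/e)(1-7/q)\ge1-1/e-\epsilon$ proves the regret bound. Each round updates and samples from $KW+1$ learners, whose graphs have polynomial size for fixed $\epsilon$. ∎

### Regret vs Computational Cost

The constant $1-1/e$ cannot be increased. With one user and unit costs, the offline problem is submodular maximization under a cardinality constraint. Any fixed improvement then needs superpolynomially many value queries, even with randomization (Nemhauser and Wolsey 1978; Vondrák 2013). It is also NP-hard for coverage functions (Feige 1998).

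The same barrier applies to learning. Take identical users with $d=1$, scaled so that the best single article has value one. Suppose that a learner using polynomially many queries had $\alpha$-regret $\mathrm{poly}(N)\,T^{1-\Omega(1)}$ for a fixed $\alpha>1-1/e$. Running it for polynomially many rounds and keeping its best ranking would contradict the query lower bound.

The regret in Theorem 3 depends polynomially on $1/\epsilon$, but the running time has $\mathrm{poly}(1/\epsilon)$ in its exponent. The algorithms determine which ratios are achievable and are not practical as written. We report no experiments.

## Conclusion and Future Work

Ranking articles of different lengths for users with different budgets has the same approximation threshold as serving one known budget. The threshold is $1-1/e$ for monotone submodular utilities and $1$ for additive utilities. In the linear submodular model, any fixed ratio below $1-1/e$ can be learned with square-root regret against an oblivious adversary, provided that budgets and basis functions are observed after each visit.

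We do not know whether the ratio $1-1/e$ itself is attainable in polynomial time, or whether $1/\epsilon$ can be removed from the exponent. It also remains to determine whether the same regret is possible when the learner sees only which articles were read, without the time at which the user left.
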